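# Ranking Differentially Private Convex Optimizers, Dataset by Dataset

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the benchmark of Iyengar, Near, Song, Thakkar, Thakurta and Wang, a form of objective perturbation is the most accurate private optimizer on most datasets. Worst-case analysis cannot explain this, because several algorithms share the optimal worst-case rate. We ask by how much another mechanism can beat objective perturbation on the same data.**

**We give two answers. First, on every convex objective, objective perturbation is at least as accurate as output perturbation once its noise is divided by $e=2.718\ldots$, and no smaller constant works. Second, we construct one random perturbation of the data, which moves the objective about as much as the privacy noise does. On average over it, objective perturbation is within a universal constant factor of every mechanism with the same concentrated privacy budget. This holds for every dataset and dimension, with no logarithmic loss.**

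## I. Introduction

An analyst who fits a convex model to sensitive data can choose among many differentially private (DP) algorithms. Theory usually compares them on their hardest inputs. The analyst has one dataset, and needs to know how they compare on it.

### A. Objective Perturbation and its Observed Lead

Objective perturbation [2], [3] adds a random linear term to the training objective and releases the minimizer. Iyengar et al. [1] made it practical with Approximate Minima Perturbation (AMP), which tolerates an inexact optimizer. They tested on thirteen datasets whether private optimizers can be ranked, and AMP generally came first.

This suggests a mathematical question. *How far behind can objective perturbation fall, when it and a competitor are run on the same input?*

### B. Our Approach: Two Comparisons on the Same Input

The first competitor is classical output perturbation, which adds noise to the ridge-regularized minimizer. Here the comparison can be made on every single objective, and we determine the worst case exactly.

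The second competitor is arbitrary. A mechanism that always outputs one fixed model is private, and is perfect on some datasets, so a little averaging is unavoidable. We append a random batch of linear losses whose distribution does not depend on the data. Both mechanisms receive the same enlarged dataset, and the competitor may be designed with full knowledge of the original one.

### C. Scope

We measure excess empirical risk, and report no experiments. In the second comparison, the ridge term needed for privacy counts as part of the objective, and the competitor must be private for linear losses as well. The universal constant obtained there is very large.

### D. Main Contributions

- With its noise divided by $c\in(1,e]$ and a suitably randomized ridge, objective perturbation has at most $1/\ln c$ times the excess risk of output perturbation, on every convex objective (Theorem 1).
- The factor $1/\ln c$ is sharp for every $c\in(1,e)$, even if the ridge is tuned on the data. At equal noise, no finite factor holds (Theorem 2).
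- After the random perturbation, objective perturbation is within a universal constant factor of every mechanism with the same concentrated DP budget (Theorem 3). The same holds for AMP with the tolerance used in [1].
- For competitors that see only the objective function, $O(\sqrt{p/\rho})$ added records suffice, in dimension $p$ at budget $\rho$. General competitors need $\exp(p^{\Omega(1)})$ records, and the statement fails for $(\epsilon,\delta)$-DP (Theorem 4).

## II. Related Work

Chaudhuri et al. [2] compared output and objective perturbation through worst-case bounds and experiments. Gaussian objective noise is due to Kifer et al. [3]. Redberg et al. [5] showed that its classical analysis needs generalized linear losses, and gave Rényi bounds for AMP. Worst-case optimal rates appear in [4]. Dwork et al. [7] computed the exact asymptotic error of both mechanisms for regression with random designs. We know of no earlier inequality between their risks that holds for all convex objectives.

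The closest work to Theorem 3 concerns instance optimality. Asi and Duchi [8] proved near instance optimality of the inverse sensitivity mechanism, chiefly for one-dimensional quantities. Asi et al. [9] adapt to the growth exponent of a convex objective, with rates that are minimax over growth classes up to logarithms. Mean estimation is treated in [10], and optimality of Gaussian noise among unbiased mechanisms in [11]. Gaussian width appears as an upper bound for objective perturbation in [6], and in lower bounds for query release in [12]. Theorem 3 applies to individual objectives in any dimension, allows biased competitors, and loses no logarithm.

Theorem 3 is also related to universal optimality, which is attainable for one counting query [13] but not much beyond [14]. A non-private relative is the admissibility, up to a constant, of convex least squares [15].

Several tools are borrowed. Averaging over small input perturbations is smoothed analysis [16]. Linear tilts are standard in local minimax theory [17]. Averaging a mechanism until it depends only on a sum is done for pure DP in [18]. The main external input is van Handel's form [19] of Talagrand's subgaussian comparison theorem [20].

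## III. Preliminaries

A dataset $D$ is a finite multiset of records, and $D+S$ is the union of $D$ and $S$. As in [5], two datasets are neighbors if they differ by adding or removing one record. The objective is
$$F_D(\theta)=R(\theta)+\sum_{d\in D}\ell(\theta;d),\qquad \theta\in\mathbb R^p .$$
Each loss is convex and $L$-Lipschitz in the Euclidean norm. The regularizer $R$ is public, closed and convex, and may encode a constraint. For a mechanism $M$, let
$$\operatorname{Risk}(M;D)=\mathbb E F_D(M(D))-\inf F_D .$$
Dividing by $n=|D|$ gives the normalization of [1].

A *linear record* $z$, with $\|z\|\le L$, has loss $-\langle z,\theta\rangle$. The *tilt* of a batch of linear records is their sum. Throughout, $Z\sim\mathcal N(0,I_p)$, and $C,C_1,\dots$ are universal constants.

**Definition III.1** (zCDP [21]). *A mechanism $M$ is $\rho$-zCDP if the Rényi divergences satisfy $\mathrm D_\lambda(M(D)\|M(D'))\le\lambda\rho$ for all neighbors $D,D'$ and all $\lambda>1$.*

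The parameter $\rho$ adds under adaptive composition, and becomes $j^2\rho$ for datasets at distance $j$. Gaussian noise of variance $\sigma^2$, added to a statistic of $L_2$-sensitivity $\Delta$, gives $\rho=\Delta^2/(2\sigma^2)$ [21].

**Definition III.2** (Objective and output perturbation). *For an objective $F$, a ridge $\Lambda$ and a noise vector $b$,*
$$\operatorname{Obj}(\Lambda,b)=\arg\min_\theta\Big\{F(\theta)+\tfrac\Lambda2\|\theta\|^2-\langle b,\theta\rangle\Big\},\qquad \operatorname{Out}(\Lambda,b)=\operatorname{Obj}(\Lambda,0)+\frac b\Lambda .$$

The same $b$ gives the two mechanisms the same privacy, apart from a Jacobian term. For example, let $b$ have density proportional to $e^{-\epsilon\|b\|/L}$. Then Out is $\epsilon$-DP, and Obj is $(\epsilon+\ln(1+\beta/\Lambda))$-DP for $\beta$-smooth generalized linear losses [2].

For $0<\rho\le1$, we write OP for the mechanism that outputs $\operatorname{Obj}(0,\sigma Z)$ for $F_D$, where
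$$\sigma=7L/\sqrt\rho .$$
When $R$ is $\Lambda$-strongly convex, AMP takes any point where the perturbed objective has gradient norm at most $\gamma$. It then adds Gaussian noise of standard deviation $2\gamma/(\Lambda\sqrt\rho)$. The following calibration uses the methods of [1], [2], [5], and is proved in Appendix A.

**Lemma III.1.** *Let $\ell(\theta;d)=f_d(\langle x_d,\theta\rangle)$, with $\|x_d\|\le1$, $f_d\in C^2$, $|f_d'|\le L$ and $0\le f_d''\le\beta$. Let $R$ be $C^2$ and $\Lambda$-strongly convex, with $\Lambda\ge14\beta/\sqrt\rho$. Then OP and AMP are $\rho$-zCDP. If $F_D$ is $B$-smooth and $\gamma\le L\Lambda/B$, then $\operatorname{Risk}(\mathrm{AMP};D)\le3\operatorname{Risk}(\mathrm{OP};D)$.*

For a ridge regularizer, $B\le n\beta+\Lambda$. So for $n\ge2$ a tolerance of $L/n^2$ on the averaged objective suffices, which at $L=1$ is the choice made in [1].

**Lemma III.2** (Subgaussian comparison [19, Theorem 1.1]). *There is a universal $c_0\ge1$ with the following property. Let $Y$ be a centered random vector with $\Pr(|\langle u,Y\rangle|>s)\le2e^{-s^2/2}$ for all unit $u$ and all $s\ge0$. Then $\mathbb Ef(Y)\le\mathbb Ef(c_0Z)$ for every convex $f:\mathbb R^p\to\mathbb R$.*

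We also use two classical inequalities. If $\Pr(Z\in A)\ge1/2$, Gaussian isoperimetry gives
$$\Pr(\operatorname{dist}(Z,A)>r)\le e^{-r^2/2}\Pr(Z\notin A).\tag{1}$$
The Bretagnolle–Huber inequality states that
$$\int\min(dP,dQ)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{2}$$

## IV. Comparison with Output Perturbation

In this section $F$ is a finite convex function that is bounded below. The ridge is a hyperparameter, and is not counted in the risk.

**Theorem 1** (Comparison on every objective). *Let $\Lambda>0$ and $1<c\le e$. Let $b$ be any random vector with mean zero, and let $U$ be independent of $b$ and uniform on $[0,1]$. Then*
$$\mathbb EF\big(\operatorname{Obj}(\Lambda c^{-U},b/c)\big)-\inf F\;\le\;\frac1{\ln c}\Big(\mathbb EF\big(\operatorname{Out}(\Lambda,b)\big)-\inf F\Big).$$
*In particular, $\mathbb EF(\operatorname{Obj}(\Lambda e^{-U},b/e))\le\mathbb EF(\operatorname{Out}(\Lambda,b))$.*

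*Proof Idea.* Objective perturbation is ridge regularization around a random center. Its loss is the derivative of the optimal value with respect to the weight on $F$. We integrate this derivative along a path on which the weight and the center grow together. Output perturbation supplies a feasible point at the end of the path. □

*Proof.* After dividing $F$ and $b$ by $\Lambda$, we may assume $\Lambda=1$. Write $u=\operatorname{Obj}(1,0)$ and $\theta_t=\operatorname{Obj}(1/t,b/c)$.

**Lemma IV.1.** *For every fixed $b$,*
$$\int_1^c\big(F(\theta_t)-F(u)\big)\frac{dt}t\;\le\;F(u+b)-F(u)+\frac{\langle u,b\rangle}c .$$

*Proof.* For $t>0$ and $s\ge0$, define
$$w(t,s)=\min_\theta\Big\{t\big(F(\theta)-F(u)\big)+\tfrac12\|\theta-sb\|^2\Big\}-\tfrac12\|u\|^2 .$$
The minimizer is unique, depends continuously on $(t,s)$, and equals $\theta_t$ when $s=t/c$. By Danskin's theorem, $w$ is continuously differentiable, and $\partial_tw=F(\theta_t)-F(u)$ at the point $(t,t/c)$.

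The expression in braces is jointly convex in $(\theta,s)$, so $w$ is convex in $s$. Taking $\theta=u$ shows that $w(t,0)\le0$. Hence $w(t,s)/s$ is nondecreasing in $s>0$, and
$$\frac d{dt}\,\frac{w(t,t/c)}{t/c}\ge\frac ct\big(F(\theta_t)-F(u)\big).$$
The integral in the lemma is therefore at most $w(c,1)/c-w(1,1/c)$.

Taking $\theta=u+b$ gives $w(c,1)/c\le F(u+b)-F(u)$. Since $-u\in\partial F(u)$,
$$w(1,s)\ge\min_\theta\Big\{-\langle u,\theta-u\rangle+\tfrac12\|\theta-sb\|^2\Big\}-\tfrac12\|u\|^2=-s\langle u,b\rangle .$$
Setting $s=1/c$ proves the lemma. □

The variable $c^U$ has density $1/(t\ln c)$ on $[1,c]$, and $\mathbb E\langle u,b\rangle=0$. Thus
$$\mathbb EF(\theta_{c^U})-F(u)\le\frac{\mathbb EF(u+b)-F(u)}{\ln c}.$$
Adding the inequality $F(u)-\inf F\le(F(u)-\inf F)/\ln c$ gives the theorem. □

Next, we show that tuning the ridge cannot improve the factor.

**Theorem 2** (Sharpness). *Let $c>0$ and $\max\{c,1\}<c'\le e$. There is a smooth, Lipschitz, convex $F$, in some dimension, such that for every $\Lambda>0$,*
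$$\mathbb EF\big(\operatorname{Obj}(\Lambda,Z/c)\big)-\inf F\;>\;\frac1{\ln c'}\Big(\mathbb EF\big(\operatorname{Out}(1,Z)\big)-\inf F\Big).$$

*Proof.* Let $m$ be a large integer and $q=m^{10}$. For $\theta=(x,y)\in\mathbb R\times\mathbb R^q$, put $\xi=(m^2-x)/m$ and $s=\|y\|/\sqrt q$.

Let $k=c'/\ln c'$ and $g(\lambda)=k\lambda\ln(1/\lambda)$, with $g(0)=0$. Since $c'\le e$, the function $g$ decreases from $1$ to $0$ on $[1/c',1]$. Define
$$G(\xi,s)=\max_{\lambda\in\{0\}\cup[1/c',1]}\{\lambda\xi+g(\lambda)s\},\qquad F=m^3\big(G(\xi,s)+m(s-1)_+\big).$$
Then $F$ is nonnegative, Lipschitz and convex.

*Output perturbation.* The point $u=(m^2,0)$ has $F(u)=0$. Also $F(\theta)\ge m^3\xi=-\langle u,\theta-u\rangle$, so $u=\operatorname{Obj}(1,0)$. At the point $u+Z$ we have $\mathbb E|\xi|\le1/m$, $\mathbb Es\le1$ and $\mathbb E(s-1)_+\le\sqrt{2/q}$. As $G\le|\xi|+s$,
$$\mathbb EF(\operatorname{Out}(1,Z))\le(1+o(1))m^3 .$$

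*Objective perturbation.* All $o(1)$ terms below are uniform in $\Lambda$. With probability $1-o(1)$, the noise $Z=(Z_x,Z_y)$ satisfies $|Z_x|\le m$ and $\big|\|Z_y\|/\sqrt q-1\big|\le1/m$. Fix such a $Z$, and let $(x,y)=\operatorname{Obj}(\Lambda,Z/c)$.

The $y$-part of any subgradient of $F$ has norm at most $2/m$. The optimality conditions therefore give
$$\Lambda s=\frac{1+o(1)}c,\qquad \Lambda x=m^2\lambda+\frac{Z_x}c\quad\text{for some }\lambda\in\partial_\xi G(\xi,s).\tag{3}$$

Suppose that $F(x,y)\le km^3/c$. Then $\xi\le k/c$ and $s\le1+o(1)$. Hence $x\ge(1-o(1))m^2$ and $\Lambda\ge(1-o(1))/c$. By (3), $\lambda\ge(1-o(1))\Lambda>1/c'$.

The set $\partial_\xi G$ is the convex hull of the maximizers in the definition of $G$, so some maximizer $\lambda^*$ is at least $\lambda$. As $\lambda^*>1/c'$, first-order optimality gives $\xi+g'(\lambda^*)s\ge0$. Consequently
$$G(\xi,s)\ge s\big(g(\lambda^*)-\lambda^*g'(\lambda^*)\big)=k\lambda^*s\ge(1-o(1))k/c .$$
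So $F(x,y)\ge(1-o(1))km^3/c$ in every case. Since $k/c>1/\ln c'$, the required inequality holds for large $m$, with a margin independent of $\Lambda$.

*Smoothing.* Fix such an $m$, and mollify $F$ so that it changes by at most $\eta$ everywhere. For $\Lambda\ge1/(2c)$ and for $\Lambda=1$, minimizers move by at most $2\sqrt{\eta/\Lambda}$. The inequality therefore survives for small $\eta$. For $\Lambda<1/(2c)$, the first identity in (3) still holds. It forces $s\ge2-o(1)$, and hence an excess risk of order at least $m^4$. □

**Remark:** For large $n$, this $F$ is a sum of $n$ identical $L$-Lipschitz, $\beta$-smooth losses. We do not know whether $e$ remains sharp for generalized linear losses.

**Remark:** There is no comparison in the other direction. Take $F(\theta)=\frac n2(\theta-1)^2$ and noise of any fixed positive variance. Output perturbation has excess risk $\Omega(1)$ for every ridge, while objective perturbation with $\Lambda=1$ has excess risk $O(1/n)$.

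## V. Comparison with Every Private Mechanism

This section answers two questions.

1) **Can any mechanism do substantially better on a slightly perturbed dataset?** Under zCDP it cannot (Theorem 3).
2) **Are the conditions of that statement needed?** Both a large batch and concentrated privacy are needed (Theorem 4).

### A. The Random Perturbation

Fix a $1/2$-net $z_1,\dots,z_N$ of the unit sphere, with $N\le5^p$, and let $\mathcal Z=\{\pm z_1,\dots,\pm z_N\}$. The convex hull of $\mathcal Z$ contains the ball of radius $1/2$. Let $V$ be the matrix with columns $z_i$, and put $V^+=V^T(VV^T)^{-1}$ and $P=I_N-V^+V$.

> **Algorithm 1: The random batch $S$**
>
> **Input:** dimension $p$, Lipschitz constant $L$, budget $\rho$.
>
> 1. Draw $v$ from the exponential distribution with mean $\sigma^2$. Then draw $a\sim\mathcal N(0,vI_p)$.
> 2. Draw $g\sim\mathcal N(0,I_N)$, and set $w=V^+a/L+Pg/\sqrt\rho$.
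> 3. For each $i$, put into $S$ the linear record $(w_i-\lfloor w_i\rfloor)Lz_i$, together with $|\lfloor w_i\rfloor|$ copies of $\operatorname{sign}(\lfloor w_i\rfloor)Lz_i$.

Since $VP=0$, the tilt of $S$ is $a$. Thus
$$F_{D+S}(\theta)=F_D(\theta)-\langle a,\theta\rangle ,$$
and $a$ has the same covariance $\sigma^2I_p$ as the noise of OP. The expected size of $S$ is $e^{O(p)}/\sqrt\rho$. Almost all of its records cancel, and they serve only to hide how the tilt was encoded.

### B. The Optimality Guarantee

**Theorem 3** (Optimality up to a constant). *There is a universal constant $C$ with the following property. Let $0<\rho\le1$, and let $R$ be strongly convex or have bounded domain. For every dataset $D$ and every $\rho$-zCDP mechanism $M$,*
$$\max\Big\{\mathbb E_S\operatorname{Risk}(\mathrm{OP};D+S),\ \operatorname{Risk}(\mathrm{OP};D)\Big\}\;\le\;C\;\mathbb E_S\operatorname{Risk}(M;D+S).$$

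The inequality holds for arbitrary convex losses. Under the hypotheses of Lemma III.1, OP and AMP are themselves $\rho$-zCDP, and AMP satisfies the inequality with constant $3C$.

*Proof Idea.* Let $F^*$ be the convex conjugate of $F_D$. The risk of any mechanism is at least the Jensen gap of $F^*$ between the tilt and its posterior mean. Privacy forces the posterior mean to have light tails in every direction. Lemma III.2 converts this into a bound for all convex functions at once, so nothing is lost by summing over scales. The gap is then comparable to the increase of $F^*$ under Gaussian smoothing, which also bounds the risk of OP. □

*Proof.* By scaling, assume $L=1$. Write $F=F_D$. The conjugate $F^*$ is finite and grows at most quadratically. Let $M_a$ be the law of $M(D+S)$ given the tilt $a$. Its conditional risk is
$$\mathcal E(a)=\mathbb E_{\theta\sim M_a}\big[F(\theta)-\langle a,\theta\rangle+F^*(a)\big].$$

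**Lemma V.1.** *For all $a$, all $z\in\mathcal Z$, all integers $j$ and all $\lambda>1$, we have $\mathrm D_\lambda(M_{a+jz}\|M_a)\le2\lambda\rho j^2$.*

*Proof.* It suffices to take $z=z_i=Ve_i$. Write $w(a,g)$ for the vector in Step 2. Since $V^+V+P=I_N$,
$$w(a+jz_i,\;g+j\sqrt\rho\,e_i)=w(a,g)+je_i .$$
So $M_{a+jz_i}$ is obtained by drawing $g\sim\mathcal N(-j\sqrt\rho\,e_i,I_N)$ and encoding $w(a,g)+je_i$. The change in the law of $g$ costs $\lambda\rho j^2/2$. Given $g$, the two batches are at distance $|j|$, which costs $\lambda\rho j^2$. Composition proves the lemma. □

Set
$$\kappa=\frac1{40c_0},\qquad K=e^{1/\kappa^4},\qquad \tau=\frac\kappa{\sqrt\rho}\ge\kappa .$$
In the next two lemmas, $a_0$ is arbitrary, $x\sim\mathcal N(0,\tau^2I_p)$, $\theta\sim M_{a_0+x}$ and $X=\mathbb E[x\mid\theta]$.

**Lemma V.2.** *For every convex $f:\mathbb R^p\to[0,\infty)$, we have $\mathbb Ef(X)\le K\,\mathbb Ef(x/8)$.*

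*Proof.* Fix $z\in\mathcal Z$. Let $Q$ be the law of $\theta$, and let $Q_z$ be its law when $x$ has mean $z$ instead. Lemma V.1 and data processing give $\mathrm D_\lambda(Q_z\|Q)\le2\lambda\rho$. By Jensen's inequality,
$$\frac{dQ_z}{dQ}(\theta)=\mathbb E\Big[e^{(\langle z,x\rangle-1/2)/\tau^2}\,\Big|\,\theta\Big]\ge e^{(\langle z,X\rangle-1/2)/\tau^2}.$$
Put $Y=X/\tau$. For $t>1/\tau$, raise this inequality to the power $\lambda=t\tau$ and take expectations:
$$\mathbb Ee^{t\langle z,Y\rangle}\le\exp\Big(\frac t{2\tau}+2\kappa^2t^2\Big)\le Ke^{3\kappa^2t^2}.$$
The last step uses $t/(2\tau)\le t/(2\kappa)\le\kappa^2t^2+1/(16\kappa^4)$. For $0\le t\le1/\tau$, Jensen's inequality bounds the left side by $e^{t^2/2}\le K$. So the final bound holds for all $t\ge0$.

If $u$ is a unit vector, then $u/2\in\operatorname{conv}\mathcal Z$. By convexity, $\mathbb Ee^{t\langle u,Y\rangle}\le Ke^{12\kappa^2t^2}$, and therefore
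$$\Pr(|\langle u,Y\rangle|>s)\le2Ke^{-s^2/(48\kappa^2)} .$$

Let $\zeta$ be an independent Bernoulli variable with mean $1/K$. The vector $\zeta Y/(5\kappa)$ is centered and satisfies the hypothesis of Lemma III.2. Since $f\ge0$,
$$\mathbb Ef(X)\le K\,\mathbb Ef(\zeta X)\le K\,\mathbb Ef(5\kappa c_0\tau Z)=K\,\mathbb Ef(x/8).\qquad\square$$

The factor $K$ is large, so Lemma V.2 alone does not give a Jensen gap. We show that either concentration absorbs this factor, or a single direction is already hard for $M$.

**Lemma V.3.** $\;\mathbb EF^*(a_0+x)-F^*(a_0)\le C_1\,\mathbb E\,\mathcal E(a_0+x)$.

*Proof.* Choose $\theta_0\in\partial F^*(a_0)$, and let
$$H(y)=F^*(a_0+y)-F^*(a_0)-\langle y,\theta_0\rangle .$$
Then $H$ is convex, $H\ge0$ and $H(0)=0$. The left side of the lemma is $W=\mathbb EH(x)$. Let $\alpha=\mathbb E\,\mathcal E(a_0+x)$. We may assume that $W>0$ and $\alpha<\infty$.

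The excess risk of a model $\theta\in\operatorname{dom}F$ at tilt $a_0+y$ has the form $H(y)-A_\theta(y)$, where $A_\theta$ is affine and $A_\theta\le H$. Since $\mathbb E[A_\theta(x)\mid\theta]=A_\theta(X)\le H(X)$,
$$\alpha\ge W-\mathbb EH(X).\tag{4}$$
Let $r=\sqrt{2\ln K}$.

*Case 1: $H(2r\tau z)\le W$ for all $z\in\mathcal Z$.* By convexity, $H\le W$ on the ball of radius $r\tau$. Let $s\ge2W$, so that $\Pr(H(x)\le s)\ge1/2$. If $x=x_1+x_2$ with $H(x_1)\le s$ and $\|x_2\|\le r\tau$, then $H(x/8)\le(s+W)/8$. Hence, by (1),
$$\Pr\Big(H(x/8)>\frac{s+W}8\Big)\le\frac1K\Pr(H(x)>s).$$
Integrating over $s\ge2W$ gives $\mathbb E(H(x/8)-3W/8)_+\le W/(8K)$.

Apply Lemma V.2 to $f=(H-3W/8)_+$. It gives $\mathbb EH(X)\le3W/8+W/8$, so (4) yields $\alpha\ge W/2$.

*Case 2: $H(2r\tau z)>W$ for some $z\in\mathcal Z$.* Let $j=\lceil8r\tau\rceil$, so that $H(jz)\ge4W$. Both $j\sqrt\rho\le8r\kappa+1$ and $j/\tau\le8r+1/\kappa$ are bounded by universal constants. Define
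$$\Gamma(y)=H(y+jz)+H(y-jz)-2H(y)\ge0 .$$
Since $A_\theta(y)\le H(y)$, the excess risks of any one model at the two tilts $a_0+y\pm jz$ sum to at least $\Gamma(y)$. By Lemma V.1 and (2),
$$\mathcal E(a_0+y+jz)+\mathcal E(a_0+y-jz)\ge\tfrac12e^{-8\rho j^2}\,\Gamma(y).\tag{5}$$

Let $y$ have the law of $x$ conditioned on $|\langle z,x\rangle|\le\tau$. This event has probability at least $2/3$, so $\mathbb EH(y)\le3W/2$. Also $\mathbb Ey=0$, so $\mathbb EH(y+jz)\ge H(jz)\ge4W$. Hence $\mathbb E\Gamma(y)\ge W$.

The density of $y\pm jz$ is at most $\frac32\exp(j/\tau+j^2/(2\tau^2))$ times that of $x$. Taking expectations in (5) therefore gives $W\le C_1\alpha$. □

We now average over the variance. Let $\Phi(s)=\mathbb EF^*(\sqrt s\,Z)$, which is nondecreasing by Jensen's inequality. With $v$ as in Algorithm 1, put
$$\Delta(h)=\mathbb E\big[\Phi(v+h)-\Phi(v)\big].$$

*Lower bound for $M$.* Given $v\ge\tau^2$, write $a=a_0+x$, with $a_0\sim\mathcal N(0,(v-\tau^2)I_p)$ independent of $x$. By Lemma V.3, the risk of $M$ given $v$ is at least $(\Phi(v)-\Phi(v-\tau^2))/C_1$. The exponential law is memoryless, so
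$$\mathbb E_S\operatorname{Risk}(M;D+S)\ge C_1^{-1}e^{-\tau^2/\sigma^2}\Delta(\tau^2).\tag{6}$$

*Upper bound for OP.* At tilt $a$ and noise $b$, the output $\theta$ lies in $\partial F^*(a+b)$. Its excess risk is
$$F^*(a)-F^*(a+b)+\langle b,\theta\rangle\le F^*(a)-2F^*(a+b)+F^*(a+2b).$$
Given $v$, the right side has expectation at most $\Phi(v+4\sigma^2)-\Phi(v)$. Thus $\mathbb E_S\operatorname{Risk}(\mathrm{OP};D+S)\le\Delta(4\sigma^2)$.

The same bound with $a=0$, and the convexity of $t\mapsto\Phi(t^2)$, give
$$\operatorname{Risk}(\mathrm{OP};D)\le\Phi(4\sigma^2)-\Phi(0)\le\Phi(16\sigma^2)-\Phi(4\sigma^2)\le2\Delta(16\sigma^2).$$
The last step uses $\Pr(v\le4\sigma^2)\ge1/2$.

*Comparing the bounds.* The integer $I=\lceil16\sigma^2/\tau^2\rceil$ is a universal constant. For $0\le i<I$, the density of $v+i\tau^2$ is at most $e^{16}$ times that of $v$. Telescoping gives $\Delta(16\sigma^2)\le Ie^{16}\Delta(\tau^2)$. Together with (6), this proves the theorem. □

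**Remark:** Suppose that $M$ depends on the data only through the objective function. Output perturbation, full-batch noisy gradient descent, private Frank-Wolfe and the exponential mechanism all have this form, once their hyperparameters are fixed and they are run on the summed loss. The cancelling records are then invisible. We may replace $S$ by $\lceil\|a\|/L\rceil$ identical records, which is $O(\sqrt{p/\rho})$ in expectation.

### C. Limits of the Guarantee

A mechanism that inspects individual records can exploit a short encoding of the tilt. We prove the following in Appendix B.

**Theorem 4** (Limits). *Let $L=\rho=1$. For infinitely many $p$ there is a polytope $\Theta\subset\mathbb R^p$ such that the following hold for linear losses constrained to $\Theta$. Let $S$ be any random batch whose tilt is distributed as in Algorithm 1.*

1. *$\mathbb E_S\operatorname{Risk}(\mathrm{OP};S)=\Omega(\log p)$.*
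2. *Some $1$-zCDP mechanism $M$ has $\mathbb E_S\operatorname{Risk}(M;S)=O(1)$ whenever $\mathbb E|S|\le\exp(p^{1/25})$.*
3. *For every $\delta\in(0,1/2]$, some $(1,\delta)$-DP mechanism has risk $O(p^{-1/25}\log(p/\delta))$ on every dataset of linear records.*

## VI. Conclusion

The lead of objective perturbation observed in [1] has two counterparts that hold for every dataset. Output perturbation can gain a factor of at most $e$ in noise, and this is exact. After a small random tilt, no mechanism with the same zCDP budget gains more than a constant factor in excess risk. It remains open to find the best constant in Theorem 3, and to decide whether an $(\epsilon,\delta)$ version holds for unconstrained generalized linear models.

## Appendix

### A. Proof of Lemma III.1

*Privacy.* The output of OP has density $\varphi_\sigma(\nabla F_D(\theta))\det\nabla^2F_D(\theta)$, where $\varphi_\sigma$ is the noise density. One record changes the gradient by at most $L$, along a fixed direction. It changes the Hessian by a rank-one matrix of norm at most $\beta$.

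Let $u=L/\sigma\le1$, so that $\beta/\Lambda\le u/2$. Under either of two neighbors, the privacy loss $Y$ satisfies
$$|Y|\le u|g|+u^2/2+\beta/\Lambda\le u(|g|+1)$$
for a standard normal $g$. Also $\mathbb Ee^{-Y}=1$.

Let $t>0$. If $tu\ge1$, then $\ln\mathbb Ee^{tY}\le tu+\ln2+t^2u^2/2\le3t^2u^2$. If $tu<1$, Taylor's theorem gives
$$e^{tY}+te^{-Y}\le1+t+\tfrac12(t^2+t)Y^2e^{|g|+1}.$$
Since $\mathbb E[(|g|+1)^2e^{|g|+1}]\le10e^{3/2}<46$, both cases give $\ln\mathbb Ee^{tY}\le23t(t+1)u^2$. As $23u^2<\rho/2$, OP is $\rho/2$-zCDP.

Given the exact minimizer, the approximate one lies within $\gamma/\Lambda$ of it. The last step of AMP is thus a Gaussian mechanism of sensitivity $2\gamma/\Lambda$, which costs another $\rho/2$.

*Risk.* Let $f=F_D-\inf F_D$. Smoothness gives $\|\nabla f\|^2\le2Bf$, which has two consequences. First, $\operatorname{Risk}(\mathrm{OP};D)\ge p\sigma^2/(2B)$. Second, $\sqrt f$ is $\sqrt{B/2}$-Lipschitz, so $f(\theta')\le2f(\theta)+B\|\theta'-\theta\|^2$.

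For the outputs $\theta'$ of AMP and $\theta$ of OP,
$$B\,\mathbb E\|\theta'-\theta\|^2\le\frac{B\gamma^2}{\Lambda^2}\Big(1+\frac{4p}\rho\Big)\le\frac{5pL^2}{B\rho}\le\frac{p\sigma^2}{2B}.$$
Combining these bounds gives the factor $3$. □

### B. Proof of Theorem 4

*Construction.* Let $J$ be large, let $m_l=4^{J+l}$ for $1\le l\le J$, and let $m=m_J$. Note that $\sum_lm_l^{-1/2}\le2^{-J}$. Take a tree of depth $J$ in which each node of depth $l-1$ has $2^{m_l}$ children. There are at most $4^{m_l}$ nodes of depth $l$.

Let $p=Jm^6\le2^{25J}$, and split $\mathbb R^p$ into $J$ equal coordinate blocks. Give each node $i$ of depth $l(i)\ge1$ a unit vector $e_i$ in block $l(i)$, with $|\langle e_i,e_{i'}\rangle|\le1/(4m^2)$ for $i\ne i'$. Random vectors satisfy this, by a union bound. Let $\Theta$ be the convex hull of the points $\sum_{i\in\pi}e_i/\sqrt{m_{l(i)}}$, over root-to-leaf paths $\pi$.

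*Part 1.* Descend the tree by always choosing the child that maximizes $\langle Z,e_i\rangle$. By Sudakov's inequality, each level contributes $\Omega(1)$ in expectation. Hence $\omega=\mathbb E\max_{\theta\in\Theta}\langle Z,\theta\rangle=\Omega(J)$.

Given $v$, we have $\mathbb E[a\mid a+b]=v(a+b)/(v+\sigma^2)$. So OP has conditional risk $(\sqrt v-v/\sqrt{v+\sigma^2})\,\omega$, whose mean is $\Omega(J)=\Omega(\log p)$.

*A reduction for Parts 2 and 3.* Call a coefficient $\langle z,e_i\rangle$ of a record $z$ *heavy* if it exceeds $1/m$ in absolute value. Any set of at most $4m^2$ vectors $e_i$ has a Gram matrix of norm at most $2$. So a record has fewer than $2m^2$ heavy coefficients, and their squares sum to at most $2$.

Let $h_i$ be the sum, over all records, of the heavy coefficients at node $i$. Given a private estimate $\hat h$, run the exponential mechanism [22] with $\epsilon=1/2$ on the vertices, using $\hat h$ in place of $h$ in the objective. The rest of the score has sensitivity at most $2^{-J}/m$, and there are at most $4^m$ vertices. Given $\hat h$, the risk is therefore at most
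$$O(2^{-J})+2\max_\pi\sum_{i\in\pi}\frac{|\hat h_i-h_i|}{\sqrt{m_{l(i)}}}.\tag{7}$$

*Part 2.* Let $N_i$ be the maximum of $2^{-(l(i')-l(i))/2}|h_{i'}|$ over the subtree rooted at $i$. The vector $(N_i)$ has squared $L_2$-sensitivity at most $2\sum_{j\ge0}2^{-j}=4$.

Add Gaussian noise of constant variance to each $N_i$, and mark $i$ if the result exceeds $C_2\sqrt{m_{l(i)}}$. At marked nodes, let $\hat h_i$ be $h_i$ plus fresh Gaussian noise of constant variance. Elsewhere let $\hat h_i=0$. For suitable variances, the whole mechanism is $1$-zCDP.

If $C_2$ is large enough, then with probability at least $1-2^{-m_1}$ every noise added to an $N_i$ is at most $C_2\sqrt{m_{l(i)}}$ in absolute value. On this event, for a dataset of $n$ records:

- Marked nodes have $N_i>0$, so there are at most $2m^2Jn$ of them. Their expected contribution to (7) is $O\big(2^{-J}\sqrt{\log(2+2m^2Jn)}\big)$.
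- If $i$ is the first unmarked node on a path, then $N_i\le2C_2\sqrt{m_{l(i)}}$. A node $i'$ that lies $j\ge0$ levels below it has $|h_{i'}|/\sqrt{m_{l(i')}}\le2C_22^{-j/2}$. So unmarked nodes contribute $O(1)$.

Off this event, the excess risk is at most $n$. By Jensen's inequality, the expected risk is $O(1)$ whenever $\mathbb En\le2^{4^J}$, and $2^{4^J}\ge\exp(p^{1/25})$.

*Part 3.* Add to each $h_i$ Gaussian noise of variance $O(\log(1/\delta))$, calibrated to $(1/2,\delta/2)$-DP. Clip each noise value to $[-T,T]$. Neighbors differ in fewer than $2m^2$ coordinates of $h$. For a suitable $T=O(\log(m/\delta))$, clipping affects those coordinates with probability at most $\delta/6$. Hence $\hat h$ is $(1/2,\delta)$-DP, and the whole mechanism is $(1,\delta)$-DP. By (7), its risk is $O(2^{-J}T)=O(p^{-1/25}\log(p/\delta))$. □
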